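\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\RPAP}{R_{\mathrm{PAP}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\newcommand{\avgrank}{\widehat{\operatorname{rank}}}

\begin{document}

\title{Short Proofs of the Memory--Rate Bounds for Cache-Aided Linear Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cache-aided linear computation, each of $N$ sources holds one file and a cache of normalized size $M$, and a receiver asks for a linear combination of the files after the caches have been filled. Cai, Zhang, Guo, and Yeung proved a lower bound on the worst-case zero-error rate over every finite field. For binary files and $N\geq3$, they also found the best rate of parity-aided placement in closed form, and deduced the optimal rate for $M\leq1/(2N-1)$ and for $M\geq(N-1)/N$. We give shorter, self-contained proofs of all three results. The lower bound follows from one counting inequality. The optimal small-cache rate is achieved by a single delivery rule whose cost is bounded link by link, so no optimization over placements or request weights is needed. The closed form is obtained by drawing one tangent to a convex function with three linear pieces.
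\end{abstract}

\section{Introduction}

When data are spread over many nodes, computing a function of them can be expensive even if its value is short. A receiver that wants the sum of $N$ independent files, held by $N$ sensors with separate links, must download $N$ times the length of the answer. This cost drops if the sensors have stored some information about one another's files. The stored information, however, must be chosen before anyone knows which sum will be wanted.

The tradeoff between storage and later communication is the subject of coded caching~\cite{MN}, which has been extended from file requests to linear-function requests~\cite{Wan}. There the caches belong to the receivers. Redundancy on the side of the data appears in work on partial-sum queries. Ho, Bruck, and Agrawal~\cite{HBA} noted that, once the total is stored, a sum over a set can be obtained by reading the complement of the set; see also~\cite[Sec.~III-B]{RRT}. In network function computation, cut-set bounds are proved by fixing some of the sources and counting the function values that must still be distinguished~\cite{AFKZ}. We use both of these ideas.

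The model with caches at the sources is due to Cai, Zhang, Guo, and Yeung~\cite{CZGY}. They proved an entropy converse over every finite field, constructed binary \emph{parity-aided placement} (PAP) codes, and optimized these codes for $N\geq3$. Comparing the two bounds, they obtained
\begin{equation}
R(\Ftwo,N,M)=N-N(N-1)M,\quad 0\leq M\leq\tfrac1{2N-1},
\label{eq:intro}
\end{equation}
and $R(\Ftwo,N,M)=1$ for $M\geq(N-1)/N$. A longer version of their work~\cite{CGYZ} sharpens the converse and, among other results, determines the optimal rate within a factor of four. Our comparisons below refer to~\cite{CZGY}.

We reprove Theorems 1--3 and Corollary 1 of~\cite{CZGY}, with the same hypotheses and numbering. The statements and the cache placements belong to that paper. Our contribution consists of three simplifications.

First, \eqref{eq:intro} needs no optimization. In~\cite{CZGY}, the delivery rule depends on the weight of the request, and \eqref{eq:intro} comes out of a minimax problem over placements and weights. We apply the complement rule to \emph{every} request, even when it is wasteful, and bound each link separately. A link then carries $1-(N-1)M$ or $NM$ file units, and the whole analysis is the equivalence
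\[
NM\leq1-(N-1)M\iff M\leq\tfrac1{2N-1}.
\]

Second, the converse needs no entropy. We keep the subsets of sources and the averaging of~\cite{CZGY}, but set the files outside a subset to zero and count.

Third, the closed-form PAP rate is a convex envelope. The derivation in~\cite{CZGY} solves a constrained minimax problem for each $M$, in five cases, comparing balancing points with the ends of a moving feasible interval. We retain its observation that only three request weights matter. We then separate the fully cached part of the files, which costs the same for all nonzero requests. What is left is one convex function that does not depend on $M$, and one tangent to it settles all cache sizes.

\section{Model of Linear Computation with Source Caches}

In the model $(\Fq,N,M)$, source $\sigma_i$, $i\in[N]\triangleq\{1,\dots,N\}$, holds a file $F_i\in\Fq^L$, which is row $i$ of a matrix $\bF$. A \emph{request} is a row vector $\ba\in\Fq^N$, and its \emph{weight} is its number of nonzero entries. A code $\bC$ with file length $L$ specifies
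\begin{itemize}
\item for each source, a cache $\varphi_i(\bF)$, where $|\im\varphi_i|\leq q^{ML}$;
\item for each source and request, a message $X_{i,\ba}=\phi_{i,\ba}(F_i,\varphi_i(\bF))$;
\item for each request, a decoder $\psi_{\ba}$.
\end{itemize}
None of these functions has to be linear. The code is \emph{admissible} if $\psi_{\ba}(X_{1,\ba},\dots,X_{N,\ba})=\ba\bF$ for all $\ba$ and all $\bF\in\Fq^{N\times L}$. This is the same as zero-error recovery for independent uniform files. With logarithms to base $q$, the rate of $\bC$ is
\[
R(\bC)\triangleq\max_{\ba}\frac1L\sum_{i=1}^N\log|\im\phi_{i,\ba}|.
\]
The optimal rate $R(\Fq,N,M)$ is the infimum of $R(\bC)$ over admissible codes of all file lengths.

\section{Lower Bound on the Optimal Rate}

Let $1\leq m,n\leq N$. For $A\in\Fq^{m\times N}$ and $\theta\subseteq[N]$, write $A[\theta]$ for the restriction of $A$ to the columns in $\theta$. Let $\avgrank_n(A)$ be the mean of $\rank A[\theta]$ over all $n$-element sets $\theta$, and let $\avgrank_{m,n,N}$ be the largest value of this mean over all $A\in\Fq^{m\times N}$.

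\begin{theorem}\label{thm:converse}
Let $\Fq$ be any finite field, and let $N\geq1$ and $M\geq0$. For all $1\leq m,n\leq N$,
\[
R(\Fq,N,M)\geq\frac{N}{mn}\bigl(\avgrank_{m,n,N}-(N-n)M\bigr).
\]
\end{theorem}

The counting proof is in Appendix~\ref{app:converse}.

\section{Code Construction and Upper Bound on the Optimal Rate}

Throughout this section, $q=2$, $N\geq2$, and $M_0\triangleq(N-1)/N$. We describe two codes, combine them to obtain the PAP rate, and then prove the exact characterization. That last step does not use Section~\ref{sec:pap}.

\subsection{Two Elementary Codes}

\noindent$\bullet$ \textbf{Full-Placement Code:}
Suppose that $N$ divides $L$, and cut each file into $N$ equal blocks. Source $\sigma_i$ caches block $i$ of every other file and sends block $i$ of $\ba\bF$. This code, taken from~\cite{CZGY}, has normalized cache size $M_0$ and rate $1$.

\smallskip
\noindent$\bullet$ \textbf{Parity Code:}
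Let $b$ be an integer with $0\leq Nb\leq L$. Write $F_i=(U_i,V_i)$, where $U_i$ consists of the first $Nb$ bits. Cut $S\triangleq U_1+\dots+U_N$ into $N$ blocks of $b$ bits, and let $S_i$ be $S$ with every block except the $i$th set to zero. Thus $S=S_1+\dots+S_N$.
\begin{itemize}
\item Source $\sigma_i$ caches $S_i$, which takes $b$ bits.
\item On request $\ba$, it sends
\begin{equation}
X_{i,\ba}=
\begin{cases}
(S_i,\;V_i)&\text{if }\alpha_i=1,\\
(S_i+U_i,\;0)&\text{if }\alpha_i=0.
\end{cases}
\label{eq:message}
\end{equation}
\item The receiver adds the $N$ messages.
\end{itemize}
The code is admissible because, over $\Ftwo$,
\[
\sum_{i=1}^NX_{i,\ba}
=\Bigl(S+\sum_{i:\,\alpha_i=0}U_i,\ \sum_{i:\,\alpha_i=1}V_i\Bigr)=\ba\bF.
\]
Counting the positions in~\eqref{eq:message} that can be nonzero gives
\begin{equation}
\log|\im\phi_{i,\ba}|\leq
\begin{cases}
L-(N-1)b&\text{if }\alpha_i=1,\\
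Nb&\text{if }\alpha_i=0.
\end{cases}
\label{eq:link}
\end{equation}
For requests of weight above $N/2$, the messages~\eqref{eq:message} are those of the all-but-one parity code and the uncached code of~\cite{CZGY}, placed side by side. Here they are used for all requests.

\subsection{The Rate of Parity-Aided Placement}\label{sec:pap}

Let $g_N(w)\triangleq\min\{w,\,N-w+w/N\}$. The PAP rate is defined in~\cite{CZGY} as
\[
\RPAP(N,M)\triangleq\min\,\max_{w\in[N]}
\{\lambda_0w+\lambda_1+\lambda_2g_N(w)\},
\]
with the minimum taken over probability vectors $(\lambda_0,\lambda_1,\lambda_2)$ that satisfy $(N-1)\lambda_1+\lambda_2\leq NM$. We express this quantity through the two codes above.

Put $t=b/L\in[0,1/N]$. By~\eqref{eq:link}, the parity code serves a request of weight $w$ at normalized cost at most
\begin{align}
\ell_w(t)&\triangleq w\bigl(1-(N-1)t\bigr)+(N-w)Nt\nonumber\\
&=w+\bigl(N^2-(2N-1)w\bigr)t.
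\label{eq:ell}
\end{align}
The sources may instead ignore their caches and send $\alpha_iF_i$, at cost $w$. Taking the cheaper option for each request gives a code with normalized cache size $t$ and rate at most
\begin{equation}
f(t)\triangleq\max_{w\in[N]}\min\{w,\ell_w(t)\}.
\label{eq:f}
\end{equation}

Now apply memory sharing~\cite{MN}: use full placement on a fraction $\lambda$ of each file and the code just described on the rest. The rate is at most $\lambda+(1-\lambda)f(t)$, and the caches fit if
\begin{equation}
\lambda M_0+(1-\lambda)t\leq M.
\label{eq:budget}
\end{equation}
Call $(\lambda,t)\in[0,1]\times[0,1/N]$ \emph{feasible} if~\eqref{eq:budget} holds. Every rational feasible pair is realized at a suitable file length. Since $t\leq M_0$, the left side of~\eqref{eq:budget} is nondecreasing in both variables, so any feasible pair can be approached from below by rational feasible pairs. As $f$ is continuous, $R(\Ftwo,N,M)\leq\lambda+(1-\lambda)f(t)$ for every feasible pair.

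Finally, the substitution
\[
(\lambda_0,\lambda_1,\lambda_2)=\bigl((1-\lambda)(1-Nt),\ \lambda,\ (1-\lambda)Nt\bigr)
\]
maps $[0,1]\times[0,1/N]$ onto the set of probability vectors, and it turns the PAP constraint into~\eqref{eq:budget}. Because
$(1-Nt)w+Nt\,g_N(w)=\min\{w,\ell_w(t)\}$, it gives
\begin{equation}
\RPAP(N,M)=\min_{(\lambda,t)\text{ feasible}}\{\lambda+(1-\lambda)f(t)\}.
\label{eq:envelope}
\end{equation}
We have proved the following.

\begin{theorem}\label{thm:achievable}
If $N\geq2$ and $M\geq0$, then $R(\Ftwo,N,M)\leq\RPAP(N,M)$.
\end{theorem}

Geometrically, \eqref{eq:envelope} minimizes over the segments that join the point $(M_0,1)$ to the graph of $f$. Appendix~\ref{app:tangent} finds the segment that is tangent to the graph, and this yields the closed form.

\begin{theorem}\label{thm:closed}
Let $N\geq3$. Then $\RPAP(N,M)$ equals $N-N(N-1)M$ for $0\leq M\leq\frac1{2N-1}$, and equals $1$ for $M\geq M_0$. Between these ranges it takes the following values.

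\noindent$\bullet$ For odd $N$:
\[
1+\frac{(N-1)^2(N-1-NM)}{2N^2-4N+1}.
\]
\noindent$\bullet$ For even $N$:
\[
\begin{cases}
\frac N2+1-\frac{3N-2}{2}M&\text{if }\frac1{2N-1}\leq M\leq\frac2{3N-2},\\[3pt]
\frac{N(3N+1)-(3N-2)NM}{2(3N-1)}&\text{if }\frac2{3N-2}\leq M\leq M_0.
\end{cases}
\]
\end{theorem}

\subsection{The Two Exact Regimes}

\begin{corollary}\label{cor:exact}
If $N\geq2$, then
\[
R(\Ftwo,N,M)=
\begin{cases}
N-N(N-1)M&\text{if }0\leq M\leq\frac1{2N-1},\\
1&\text{if }M\geq\frac{N-1}{N}.
\end{cases}
\]
\end{corollary}

\begin{proof}
The all-one row shows that $\avgrank_{1,n,N}=1$. Hence Theorem~\ref{thm:converse} with $m=1$ gives the first lower bound at $n=1$ and the second at $n=N$. Full placement attains the second.

For $M\leq1/(2N-1)$, take the parity code with $b=\lfloor ML\rfloor$. Then $(2N-1)b\leq L$, that is,
\[
Nb\leq L-(N-1)b.
\]
By~\eqref{eq:link}, no source ever sends more than $L-(N-1)b$ bits. The rate is therefore at most $N-N(N-1)b/L$, which tends to $N-N(N-1)M$ as $L\to\infty$.
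\end{proof}

This proof includes $N=2$, which is treated separately in~\cite{CZGY}.

\section{Numerical Example and Discussion}

At the threshold $M=1/(2N-1)$, we may take $L=2N-1$ and $b=1$. Each source caches one bit and sends $N$ bits, whatever the request. For $N=3$, source $\sigma_j$ caches $p_j=F_{1,j}+F_{2,j}+F_{3,j}$, where $F_{i,j}$ is bit $j$ of $F_i$. The request $\ba=(1,1,0)$ is answered by
\begin{align*}
X_{1,\ba}&=(p_1,\ 0,\ 0,\ F_{1,4},\ F_{1,5}),\\
X_{2,\ba}&=(0,\ p_2,\ 0,\ F_{2,4},\ F_{2,5}),\\
X_{3,\ba}&=(F_{3,1},\ F_{3,2},\ p_3+F_{3,3},\ 0,\ 0),
\end{align*}
whose sum is $F_1+F_2$. The zeros are not transmitted, so the rate is $9/5$, the optimum at $M=1/5$.

The proof of Corollary~\ref{cor:exact} gives slightly more than the total rate. Suppose that the files are binary, $M\leq1/(2N-1)$, and $ML$ is an integer. Inequality~\eqref{eq:cut} below, with $\theta=\{i\}$, shows that every admissible code needs at least $(1-(N-1)M)L$ bits on link $i$ for the all-one request. The parity code with $b=ML$ never exceeds this amount, so it minimizes the worst-case load of all links simultaneously. Moreover, source $\sigma_i$ needs to learn only its own coefficient $\alpha_i$.

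For $1/(2N-1)<M<M_0$, Theorem~\ref{thm:closed} evaluates the PAP rate only. Like~\cite{CZGY}, we do not determine the optimal rate over all codes in that range.

\section{Conclusion}

We reproved the converse of~\cite{CZGY} over every finite field by counting, and its closed-form binary PAP rate for $N\geq3$ by a tangent construction. The two exact binary regimes follow without that closed form. The threshold $1/(2N-1)$ is the cache size at which the two possible message lengths of the parity code become equal.

\begin{thebibliography}{9}

\bibitem{MN}
M.~A. Maddah-Ali and U.~Niesen, ``Fundamental limits of caching,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5, pp.~2856--2867, 2014.

\bibitem{Wan}
K.~Wan, H.~Sun, M.~Ji, D.~Tuninetti, and G.~Caire, ``On the optimal load-memory tradeoff of cache-aided scalar linear function retrieval,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, pp.~4001--4018, 2021.

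\bibitem{HBA}
C.-T. Ho, J.~Bruck, and R.~Agrawal, ``Partial-sum queries in OLAP data cubes using covering codes,'' \emph{IEEE Trans. Comput.}, vol.~47, no.~12, 1998.

\bibitem{RRT}
V.~Ramkumar, N.~Raviv, and I.~Tamo, ``Access-redundancy tradeoffs in quantized linear computations,'' arXiv:2305.06101, 2023.

\bibitem{AFKZ}
R.~Appuswamy, M.~Franceschetti, N.~Karamchandani, and K.~Zeger, ``Network coding for computing: Cut-set bounds,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1015--1030, 2011.

\bibitem{CZGY}
X.~Cai, R.~Zhang, L.~Guo, and R.~W. Yeung, ``Cache-aided linear function computation,'' arXiv preprint, Oct. 2026 (conference-length version of~\cite{CGYZ}).

\bibitem{CGYZ}
X.~Cai, L.~Guo, R.~W. Yeung, and R.~Zhang, ``Cache-aided linear computation for distributed sources,'' arXiv:2610.20323, 2026.

\bibitem{VR}
M.~B. Vaddi and B.~S. Rajan, ``Optimal scalar linear index codes for one-sided neighboring side-information problems,'' arXiv:1605.08998, 2016.

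\end{thebibliography}

\appendices

\section{Proof of the Converse by Counting}\label{app:converse}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Fix an admissible code $\bC$ and a matrix $A$ with rows $\ba_1,\dots,\ba_m$. Let
$r_i\triangleq\frac1L\sum_{j=1}^m\log|\im\phi_{i,\ba_j}|$, so that $\sum_ir_i\leq mR(\bC)$.

Given an $n$-element set $\theta\subseteq[N]$, let $\bF$ range over the matrices whose rows outside $\theta$ are zero. Then $A\bF$ takes $q^{L\rank A[\theta]}$ values. A source outside $\theta$ has a zero file, so its messages are functions of its cache. Thus $A\bF$ is determined by the $m$ messages of each source in $\theta$ together with the other $N-n$ caches. Counting the possibilities gives
\begin{equation}
\rank A[\theta]\leq\sum_{i\in\theta}r_i+(N-n)M.
\label{eq:cut}
\end{equation}
Each $i$ lies in a fraction $n/N$ of the sets $\theta$, so averaging yields
\[
\avgrank_n(A)\leq\frac{mn}{N}R(\bC)+(N-n)M.
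\]
Since $A$ and $\bC$ were arbitrary, the theorem follows.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:cut} also replaces the entropy argument for the sharper converse of~\cite{CGYZ}. For all $1\leq n\leq N$ and over every field, there is an $n\times N$ matrix in which any $n$ cyclically consecutive columns are linearly independent~\cite{VR}. Following~\cite{CGYZ}, take this matrix as $A$ and average over the $N$ cyclic intervals of length $n$. This gives $R(\Fq,N,M)\geq\frac{N}{n^2}(n-(N-n)M)$. No other argument in this paper uses~\cite{VR}.
\end{remark}

\section{Derivation of the PAP Rate from One Tangent}\label{app:tangent}

\begin{proof}[Proof of Theorem~\ref{thm:closed}]
Let $k=\lfloor N/2\rfloor$, and use~\eqref{eq:f} to define $f$ for all $t\geq0$.

\smallskip
\noindent\textbf{\textit{The graph of $f$.}}
Since $\frac N2<\frac{N^2}{2N-1}<\frac{N+1}2$, equation~\eqref{eq:ell} shows that the minimum in~\eqref{eq:f} is $w$ for $w\leq k$ and $\ell_w(t)$ for $w>k$. As $\ell_w(t)$ is affine in $w$, only $w=N$, $k+1$, and $k$ matter:
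\[
f(t)=\max\{N-N(N-1)t,\ \ k+1-ct,\ \ k\}.
\]
Here $c=\frac{N-1}2$ for odd $N$ and $c=\frac{3N-2}2$ for even $N$, so $0<c<2N-1<N(N-1)$. The first two lines meet at $t=\frac1{2N-1}$, where every $\ell_w(t)$ equals $\frac{N^2}{2N-1}$. The last two meet further right, at $t=1/c$. Hence $f$ is convex, with these two corners and successive slopes $-N(N-1)$, $-c$, and $0$.

\smallskip
\noindent\textbf{\textit{The tangent.}}
Let $t_*$ be the first corner if $N$ is odd and the second if $N$ is even. In both cases $t_*\leq1/N<M_0$. Let $-s$ be the slope of the segment from $(t_*,f(t_*))$ to $(M_0,1)$. For odd $N$,
\[
s=\frac{\frac{N^2}{2N-1}-1}{\frac{N-1}N-\frac1{2N-1}}=\frac{N(N-1)^2}{2(N-1)^2-1}
\]
lies between $N/2$ and $N$, and so between $c$ and $N(N-1)$. For even $N$,
\[
s=\frac{\frac N2-1}{\frac{N-1}N-\frac2{3N-2}}=\frac{N}{3N-1}\,c
\]
lies between $0$ and $c$. Thus $-s$ always lies between the left and right slopes of $f$ at $t_*$. It follows that
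\[
\Phi(x)\triangleq
\begin{cases}
f(x)&\text{if }0\leq x\leq t_*,\\
1+s(M_0-x)&\text{if }t_*\leq x\leq M_0,\\
1&\text{if }x\geq M_0
\end{cases}
\]
is convex and nonincreasing, and that $\Phi\leq f$ on $[0,M_0]$. With the above values of $c$ and $s$, $\Phi(M)$ is the expression in the theorem.

\smallskip
\noindent\textbf{\textit{Optimality.}}
For every feasible pair $(\lambda,t)$, these properties of $\Phi$ give
\begin{align*}
\lambda+(1-\lambda)f(t)&\geq\lambda\Phi(M_0)+(1-\lambda)\Phi(t)\\
&\geq\Phi\bigl(\lambda M_0+(1-\lambda)t\bigr)\geq\Phi(M).
\end{align*}
Equality is attained by $(\lambda,t)=(0,M)$ if $M\leq t_*$, and otherwise by $t=t_*$ and $\lambda=\min\{1,\frac{M-t_*}{M_0-t_*}\}$. By~\eqref{eq:envelope}, $\RPAP(N,M)=\Phi(M)$.
\end{proof}

\end{document}
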